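# Limits of local tests for anisotropic diffusion under voxel-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tests for anisotropy in diffusion tensor imaging pool the sorted eigenvalues of $n$ neighboring voxels. We determine how much pooling can achieve when the noise law may change from voxel to voxel. We work in the additive eigenvalue model, with unrestricted voxel effects and independent errors that are identically distributed within each voxel. Suppose that every error density is within a factor $1\pm\eta$ of a known $N(0,\sigma^2)$ density, where $0\le\eta\le1/2$. We prove that the smallest detectable eigenvalue range has exact order
$$\sigma\left\{\frac{\eta+n^{-1/2}}{\log(e+n\eta^2)}\right\}^{1/2}.$$
Beyond about $\eta^{-2}$ voxels, pooling therefore brings only a logarithmic gain. We also construct a test that is valid for arbitrary voxel-specific error laws in this model and attains the optimal order $\sigma/\sqrt{\log n}$ against normal alternatives. Finally, we exhibit polynomially tailed noise for which any $\eta>0$ makes a sufficiently small fixed anisotropy undetectable at every sample size.

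## 1. Introduction

Diffusion tensor imaging (DTI) summarizes the motion of water in each voxel by a symmetric $3\times3$ matrix. Unequal eigenvalues indicate anisotropic diffusion and suggest the presence of fibers. Estimated eigenvalues are reported in sorted order, so noise separates them even when the true ones coincide.

Single-voxel inference, such as that of Zhu et al. (2007), relies on a growing number of diffusion measurements. Yu, Zhang, Alexander and Davidson (2013) proposed letting the number $n$ of neighboring voxels grow instead. They regard the neighborhood as a block design whose treatment labels have been lost. Their statistic $\mathbb K$ removes the sorting bias by comparison with isotropic voxels from the entire brain. Under their regularity conditions it has a $\chi^2$ limit and is consistent against fixed alternatives outside an exceptional set. The comparison presumes that the local noise resembles the noise elsewhere. We ask how far a local test can be freed from this presumption, and at what cost.

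In this paper we answer the question, up to constants, for the additive model with independent errors that share a law within each voxel. Let $\delta\le\sigma$ be the range of the true eigenvalues. If the error densities are within a factor $1\pm\eta$ of the $N(0,\sigma^2)$ density, with $\eta\le1/2$, the necessary and sufficient number of voxels is
$$(\sigma/\delta)^4\exp\{\Theta(\eta\sigma^2/\delta^2)\}\tag{1.1}$$
up to a constant factor. The lower bound holds even if the test knows $\sigma$ and the alternative, and the noise under the alternative is exactly normal. For fixed $\eta>0$, the resulting order of detectable range is attained against normal alternatives by a test that knows nothing about the error laws. The lower bound depends on there being three eigenvalues: its analogue for four measurements per block is false (Remark 1).

Section 2 reviews related work. Section 3 specifies the model, and Section 4 constructs two tests. Section 5 states the lower bounds and the matching guarantees, and Section 6 discusses their scope. All proofs are in the supplement at the end.

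## 2. Background

### 2.1. Unordered observations

Homogeneity testing from unordered pairs goes back to Hinkley (1973). The closest work we know is Chen, Li, Qin and Yu (2019). They derive likelihood ratio tests for identically distributed normal pairs, and they mention DTI as a source of unordered triples. Their estimated means converge under the null at rate $n^{-1/4}$ when the correlation is known to be zero, and at rate $n^{-1/8}$ when it is unknown. The order $n^{-1/4}$ that we obtain at $\eta=0$ is thus the expected one. Our contribution concerns $\eta>0$.

### 2.2. Bounded likelihood ratios

Neighborhoods defined by bounded likelihood ratios arise in the realisable contamination model of Ma, Verchand, Berrett, Wang and Samworth (2024), where normal means are estimable at logarithmic rates; see also Diakonikolas, Kane and Pittas (2026). Our first test uses the same principle, that a bounded reweighting cannot hide a change in the tails.

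If the *joint* law of a triple could be reweighted freely, a lower bound would follow by truncating the alternative. Our null hypothesis permits only product laws. The main task is to show that this much smaller class is equally hard to reject.

### 2.3. Mixtures of independent laws

Han and Niles-Weed (2024) compare a randomly permuted normal vector with the product of its marginals. For small separation, their $\chi^2$ bound is of fourth order in the separation. We need an exponentially small bound, and obtain it by comparing with mixtures of product laws modulo a common shift.

Zheng and Zhou (2026) prove that an infinite exchangeable sequence with one jointly normal pair is a Gaussian process. They use the nonnegative characteristic function of a conditionally i.i.d. difference. That classical fact also underlies our second test. Their theorem concerns exact normality and does not give testing rates.

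The reduction of testing to distance from a convex hull is classical (Le Cam, 1973). For the use of duality with complex analysis in minimax problems, see Polyanskiy and Wu (2019). Our Lemma 4 is a Phragmén–Lindelöf argument of the kind used for Hardy's uncertainty principle. The steps specific to the present problem are Lemmas 3, 5 and 6.

## 3. Statistical model with voxel-dependent noise

Fix a neighborhood of $n$ voxels. Following model (3.2) of Yu et al. (2013), let
$$X_{j,k}=\lambda_k+\beta_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,2,3.\tag{3.1}$$
Only the sorted values of each triple are observed. The voxel effects $\beta_j$ are arbitrary real numbers. We absorb the mean diffusivity into them, so that $\sum_k\lambda_k=0$, and write
$$\delta=\max_k\lambda_k-\min_k\lambda_k.$$
The two differences between consecutive sorted values are called the *gaps* of a triple.

Throughout, the errors are independent, and the three errors in voxel $j$ have a common law $F_j$. A nonzero mean of $F_j$ can be absorbed into $\beta_j$. For a reference density $f$ and $0\le\eta\le1/2$, define
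$$\mathcal F(f,\eta)=\{\text{probability laws with density }\ell f:\ |\ell-1|\le\eta\}.$$
We write $\mathcal F_\eta$ when $f$ is the $N(0,\sigma^2)$ density.

## 4. Local tests based on eigenvalue gaps

### 4.1. Level and power

We test $H_0:\delta=0$ against $H_1:\delta>0$. A possibly randomized test has *level $\alpha$ over $\mathcal F$* if its null rejection probability is at most $\alpha$ for all voxel effects and all $F_1,\dots,F_n\in\mathcal F$. Its *power*, for given $\lambda$ and error laws, is the infimum of its rejection probability over the voxel effects. The infimum is immaterial for tests that use only the gaps. These include $\mathbb K$ on a fixed neighborhood and the two tests below.

### 4.2. A test for nearly normal noise

Given $\sigma$ and $\eta$, put $t^2=\frac14\log(e+n\eta^2)$ and
$$\mathbb M=\frac{e^{-t^2}}{3n}\sum_{j=1}^n\sum_{k<l}\cosh\frac{t(X_{j,k}-X_{j,l})}{\sigma},\qquad \kappa_1=\frac{3e^{t^2}}{2\sqrt{\alpha n}}.$$
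The $\mathbb M$-test rejects when $\mathbb M>(1+\eta)^2+\kappa_1$.

### 4.3. A distribution-free test

Let $\Xi=\pi+U_1+U_2$, with $U_1,U_2$ independent and uniform on $[-1/8,1/8]$. Set
$$W(x)=E\cos(\Xi x)=\cos(\pi x)\left\{\frac{\sin(x/8)}{x/8}\right\}^2,\qquad V=\int_0^\infty|W'(x)|\,dx<\infty.$$
Define
$$\mathbb S(t)=\frac1{3n}\sum_{j=1}^n\sum_{k<l}W\{t(X_{j,k}-X_{j,l})\},\qquad \kappa_2=\frac{4V+\sqrt{2\log(1/\alpha)}}{\sqrt n}.$$
The $\mathbb S$-test rejects when $\inf_{t>0}\mathbb S(t)<-\kappa_2$. It needs neither a noise scale nor reference voxels.

## 5. Theoretical properties

All statements assume the model of Section 3 and $0<\alpha<1$. Put
$$\rho_n(\eta)=\left\{\frac{\eta+n^{-1/2}}{\log(e+n\eta^2)}\right\}^{1/2}.$$
Our main result is the following lower bound.

**Theorem 1.** *For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for all $n\ge1$, $\sigma>0$ and $0\le\eta\le1/2$. If $\lambda$ has range $\delta\le c_\gamma\sigma\rho_n(\eta)$, then every test of level $\alpha$ over $\mathcal F_\eta$ has power at most $\alpha+\gamma$ at $\lambda$ when all errors are $N(0,\sigma^2)$.*

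The bound applies separately to each prolate, oblate or nondegenerate alternative. Independent reference voxels with $N(0,\sigma^2)$ noise cannot improve it, because a randomized test can simulate them. The next theorem shows that the order is sharp.

**Theorem 2.** *The $\mathbb M$-test has level $\alpha$ over $\mathcal F_\eta$ for every $n$ and $0\le\eta\le1/2$. There are constants $C_\alpha,n_\alpha$ such that its power is at least $1-\alpha$ whenever $n\ge n_\alpha$, $\delta\ge C_\alpha\sigma\rho_n(\eta)$ and $F_1,\dots,F_n\in\mathcal F_\eta$.*

Solving the two conditions for $n$ gives the precise form of (1.1).

**Corollary 1.** *Let $\alpha<1/2$, $0<\delta\le\sigma$ and $0\le\eta\le1/2$. Let $n^*$ be the least $n$ for which some test of level $\alpha$ over $\mathcal F_\eta$ has power at least $1-\alpha$ at $\lambda$ under $N(0,\sigma^2)$ errors. For positive $c,C$ depending only on $\alpha$,*
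$$c(\sigma/\delta)^4e^{c\eta\sigma^2/\delta^2}\le n^*\le C(\sigma/\delta)^4e^{C\eta\sigma^2/\delta^2}.$$

We next remove all restrictions on the laws $F_j$. Let $\psi_j$ denote their characteristic functions.

**Theorem 3.** *For every $n$, the $\mathbb S$-test has level $\alpha$ over all probability laws. For $\delta>0$, its power is at least $1-\alpha$ whenever*
$$\frac1n\sum_{j=1}^nE|\psi_j(\Xi/\delta)|^2>10\kappa_2.\tag{5.1}$$
*In particular, this holds if the $F_j$ are normal with variances at most $\sigma^2$, $\delta\ge5\sigma/\sqrt{\log n}$, and $n$ exceeds a constant depending only on $\alpha$.*

Theorem 1 with $\eta=1/2$ shows that no distribution-free test improves on this order. Some condition like (5.1) is also needed for consistency, and finitely many moments cannot replace it.

**Theorem 4.** *For every integer $m\ge2$ there are a symmetric density $f$ with finite $m$th moment and a constant $c>0$ with the following property. If $0<\eta\le1/2$ and $\delta\le c\eta^2$, then for every $n$, every test of level $\alpha$ over $\mathcal F(f,\eta)$ has power at most $\alpha$ at $\lambda$ when all errors have density $f$.*

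With the same $f$ and $\eta=0$, the average within-voxel variance detects every fixed alternative as $n\to\infty$.

**Remark 1.** Theorem 1 does not extend to four measurements per block. Consider means $(\delta,0,0,0)$, up to a shift, with $\delta\le\sigma$. Order the four observations at random, and put
$$Y=\cos\{(X_1-X_2)/\sigma\},\qquad Y'=\cos\{(X_3-X_4)/\sigma\}.$$
Under any null law these variables are i.i.d., so $E(Y-\mu)(Y'-\mu)\ge0$ for every $\mu$. Under the normal alternative, the choice $\mu=\{1+\cos(\delta/\sigma)\}/(2e)$ gives the expectation $-\{1-\cos(\delta/\sigma)\}^2/(4e^2)$. Averaging these bounded products yields a distribution-free test that needs only $O\{(\sigma/\delta)^8\}$ blocks. With three measurements, exponentially many are necessary.

## 6. Discussion

For nearly normal noise in model (3.1), the detectable range decreases like $n^{-1/4}$ until $n$ is about $\eta^{-2}$, and only logarithmically afterwards. A polynomial gain from further voxels requires sharper knowledge of the local noise, or information beyond the sorted eigenvalues. The scope of this conclusion is as follows.

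- Model (3.1) with independent errors idealizes the eigenvalues of a noisy matrix. The lower bounds persist if the null class is enlarged, but our two tests use independence and a neighborhood chosen in advance.
- The heterogeneity is worst-case. We do not assume that the neighborhood and the reference voxels draw their error laws from the same population.
- The constants are not optimized. We make no numerical claim for neighborhoods of 25 or 81 voxels, the sizes examined by Yu et al. (2013).

## Supplement: proofs

In the normal case we take $\sigma=1$. The letter $C$ denotes absolute constants that may change from line to line, except in Section A.4, where they may depend on $m$.

### A.1. Reduction to a dual problem

Let $f$ be the standard normal density or the density of Section A.4, and let $Z=(Z_1,Z_2,Z_3)$ have i.i.d. coordinates with density $f$. Let $\mathcal H$ be the real Hilbert space of square-integrable functions of the gaps of $Z$. Its elements are symmetric functions on $\mathbb R^3$ that are invariant under a common shift.

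With respect to the law of the gaps of $Z$, let $R_\lambda$ be the density of the gaps of $Z+\lambda$. For $F\in\mathcal F(f,\eta)$, let $R_F$ be the density of the gaps of an i.i.d. triple from $F$. Both belong to $\mathcal H$, and $1/8\le R_F\le27/8$.

If $R$ is a finite convex combination of the $R_F$, then every level-$\alpha$ test satisfies
$$\text{power at }\lambda\le\alpha+\tfrac12(e^{n\chi^2}-1)^{1/2},\qquad \chi^2=E\frac{(R_\lambda-R)^2}{R},\tag{A.1}$$
when the alternative errors have density $f$.

To see this, draw the null laws $F_j$ independently with the weights defining $R$. Under both hypotheses, draw the $\beta_j$ independently from $N(0,s^2)$. A sorted triple is determined by its gaps and its average $\beta_j+\bar\varepsilon_j$. Replacing that average by $\beta_j$ changes the law by at most $E|\bar\varepsilon_j|/s$ in total variation. After the replacement, the averages are independent of the gaps and have the same law under both hypotheses. Let $s\to\infty$. The total variation distance between the two laws of the $n$ pairs of gaps is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$, which proves (A.1).

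Call $h\in\mathcal H$ *admissible* if $\|h\|_2\le1$ and $\langle h,R_F\rangle\ge0$ for every $F\in\mathcal F(f,\eta)$.

**Lemma 1.** *Let $d\ge0$. If $Eh(Z+\lambda)\ge-d$ for every admissible $h$, then every level-$\alpha$ test has power at most $\alpha+\frac12(e^{200nd^2}-1)^{1/2}$ at $\lambda$.*

*Proof.* Let $R^*$ be the projection of $R_\lambda$ onto the closed convex cone generated by the $R_F$. If $R^*\ne R_\lambda$, then $h=(R^*-R_\lambda)/\|R^*-R_\lambda\|_2$ is admissible and $\langle h,R_\lambda\rangle=-\|R^*-R_\lambda\|_2$. Hence $\|R^*-R_\lambda\|_2\le d$.

For any $d'>d$, we can therefore find $\theta\ge0$ and a finite convex combination $R$ with $\|R_\lambda-\theta R\|_2\le d'$. Taking means gives $|1-\theta|\le d'$, so $\|R_\lambda-R\|_2\le5d'$. Since $R\ge1/8$, we have $\chi^2\le200d'^2$. Apply (A.1) and let $d'\downarrow d$. ∎

### A.2. Consequences of admissibility

Fix $\eta>0$ and an admissible $h$, and put $a=\eta/3\le1/6$. Define the symmetric complex-trilinear form
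$$B(u_1,u_2,u_3)=E\{h(Z)u_1(Z_1)u_2(Z_2)u_3(Z_3)\}.$$
It satisfies $|B|\le\prod_i\|u_i\|_2$, with norms in $L^2(f)$. Write
$$b=B(1,1,1)\ge0,\quad L(u)=B(u,1,1),\quad Q(u,v)=B(u,v,1),\quad Q(u)=Q(u,u).$$

**Lemma 2.** *For real functions bounded in absolute value by $a$,*
$$|B(u_1,u_2,u_3)|\le\tfrac92b+\tfrac32\sum_{i=1}^3Q(u_i),\tag{A.2}$$
$$|Q(u_1,u_2)|\le\tfrac23b+\tfrac12\{Q(u_1)+Q(u_2)\},\tag{A.3}$$
$$|L(u)|\le2b+3|Q(u)|.\tag{A.4}$$

*Proof.* After normalization, $(1\pm u)f$ belongs to $\mathcal F(f,\eta)$, because $2a/(1-a)\le\eta$. Thus $B(1\pm u,1\pm u,1\pm u)\ge0$, that is,
$$|3L(u)+B(u,u,u)|\le b+3Q(u).\tag{A.5}$$
Take $u=\frac13\sum_i s_iu_i$ with independent uniform signs $s_i$. The mean of $s_1s_2s_3\{3L(u)+B(u,u,u)\}$ is $\frac29B(u_1,u_2,u_3)$. The mean of the right side of (A.5) is $b+\frac13\sum_iQ(u_i)$. This proves (A.2).

The right side of (A.5) is nonnegative at $u=(u_1\pm u_2)/2$, which gives (A.3). Finally, (A.2) and (A.5) give $3|L(u)|\le\frac{11}2b+\frac{15}2Q(u)$, and hence (A.4). ∎

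For real arguments, let $e_y=f(\cdot-y)/f$ and
$$H(y_1,y_2,y_3)=B(e_{y_1},e_{y_2},e_{y_3})=Eh(Z_1+y_1,Z_2+y_2,Z_3+y_3).$$
The function $H$ is symmetric and invariant under a common shift, and $H(0)=b$. In particular,
$$Q(e_y)=H(y,y,0)=H(0,0,-y)=L(e_{-y}).\tag{A.6}$$
This is where triples are special. Raising two coordinates is the same as lowering the third, so a quadratic term equals a linear one.

**Lemma 3.** *Let $M\ge1$ be an even function on a symmetric set $I\subset\mathbb R$, and let $r\ge0$. Suppose that, for $y\in I$, the function $v_y=e_y/M(y)$ has $\|v_y\|_2\le1$ and is within $L^2$ distance $r$ of a real function bounded by $1$. Put $\tau=b+ar$ and $T=\tau/a^2$. Then, for $y,y'\in I$,*
$$|H(y,0,0)|\le4aTM(y),\qquad |H(y,y',0)|\le2TM(y)M(y').\tag{A.7}$$

*Proof.* Let $u_y$ be $a$ times the bounded approximant. Then
$$|L(u_y)-aL(v_y)|\le ar,\qquad |Q(u_y,u_{y'})-a^2Q(v_y,v_{y'})|\le2a^2r.$$
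Put $\mu=\max\{|L(v_y)|,|L(v_{-y})|\}$. By (A.6), $|Q(v_{\pm y})|\le\mu$. Now (A.4) gives
$$a\mu\le ar+2b+3a^2\mu+6a^2r\le2\tau+a\mu/2.$$
Thus $\mu\le4\tau/a$, which is the first bound. By (A.3),
$$a^2|Q(v_y,v_{y'})|\le\tfrac23b+4a\tau+4a^2r\le2\tau,$$
which is the second. ∎

### A.3. Proof of Theorem 1

Let $f$ be standard normal. The functions $e_z(x)=e^{zx-z^2/2}$ depend analytically on $z\in\mathbb C$ as elements of $L^2(f)$, and $\|e_z\|_2=e^{|z|^2/2}$. So $H$ extends to an entire function on $\mathbb C^3$. It remains symmetric and shift invariant, and $|H(\zeta)|\le e^{|\zeta|^2/2}$.

Fix $w\ge3$. Lemma 3 applies with
$$I=[-w,w],\qquad M(y)=e^{w|y|},\qquad r=e^{-w^2/16}.$$
Indeed, $\|v_y\|_2\le1$, $|v_y|\le1$ on $[-w,w]$, and
$$\|v_y1_{\{|x|>w\}}\|_2^2=e^{y^2-2w|y|}P(|Z_1+2y|>w)\le e^{-w^2/8}.$$
For the last inequality, use the probability factor when $|y|\le w/4$ and the exponential factor otherwise. We keep these values of $r$, $\tau$ and $T$. Note that $T\ge b/a^2$ and $T\ge aT\ge e^{-w^2}$.

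Lemma 3 controls $H$ at real arguments. To bound its Taylor coefficients, we also need control at imaginary arguments.

**Lemma 4.** *Let $e^{-w^2}\le N_0\le N_1$, and let $g$ be entire with $|g(z)|\le e^{|z|^2}$. Suppose that*
$$|g(y)|\le N_0e^{5w|y|},\qquad |g(iy)|\le N_1e^{5w|y|}\qquad(-w\le y\le w).$$
*Then $|g(z)|\le CN_0(N_1/N_0)^{w|z|/6}$ for $|z|\le3/w$.*

*Proof.* Consider each of the four squares of side $w$ with two sides on the coordinate axes. There the function
$$\log|g(z)|-5w(|\operatorname{Re}z|+|\operatorname{Im}z|)$$
is subharmonic. It is at most $\log N_1$ on the axes, and at most $2w^2-5w^2\le\log N_1$ on the other two sides. By the maximum principle, $|g|\le CN_1$ on the disc of radius $s=8/w\le w$. On the real diameter, $|g|\le CN_0$.

In either half-disc, the harmonic measure of the arc at $z$ is
$$\theta(z)=\frac2\pi\left|\arg\frac{s+z}{s-z}\right|\le\frac4\pi\arctan\frac{|z|}s\le\frac{w|z|}6.$$
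A second application of the maximum principle gives $|g(z)|\le CN_0(N_1/N_0)^{\theta(z)}$. ∎

Define the even function
$$q(\xi)=Q(\cos\xi x)+Q(\sin\xi x)=Q(e^{i\xi x},e^{-i\xi x})=e^{-\xi^2}H(i\xi,-i\xi,0).$$
It satisfies $|q|\le1$. Let $J$ be the least integer with $(8/9)^{J/2}\le a/108$. Then $\log(1/a)\le J\le C\log(1/a)$.

**Lemma 5.** *For $0\le\xi\le w$, we have $|q(\xi)|\le C(J!)^2Te^{4w\xi}$.*

*Proof.* The weight
$$\omega(\xi)=(w\xi)^J\exp(3w\xi-3\xi^2/2)$$
is increasing and at least $1$ on $[1/w,w]$. Put
$$A=\max\Big\{T,\ \sup_{[1/w,w]}|q|/\omega\Big\},\qquad A_0=\max\Big\{T,\ \sup_{[0,3/w]}|q|\Big\}.$$
Both are finite. We show first that $A\le A_0$, and then bound $A_0$.

Take $3/w\le\xi\le3w/4$ and set $(\xi_1,\xi_2,\xi_3)=(4\xi/3,2\xi/3,\xi/3)$. All three lie in $[1/w,w]$. Shift invariance gives $H(i\xi,-i\xi,0)=H(i\xi_1,-i\xi_2,i\xi_3)$. Since $\sum_k\xi_k^2/2=7\xi^2/6$, it follows that
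$$B(e^{i\xi_1x},e^{-i\xi_2x},e^{i\xi_3x})=e^{-\xi^2/6}q(\xi).$$
Multiply the three arguments by the amplitudes $a_k=a\{\omega(\xi_3)/\omega(\xi_k)\}^{1/2}\le a$. Split each argument into real and imaginary parts, and apply (A.2) to the eight resulting terms. This gives
$$a_1a_2a_3e^{-\xi^2/6}|q(\xi)|\le36b+6\sum_ka_k^2q(\xi_k)\le54a^2A\,\omega(\xi_3).$$
The weight was chosen so that
$$\{\omega(\xi_1)\omega(\xi_2)\}^{1/2}=(8/9)^{J/2}e^{-\xi^2/6}\omega(\xi).$$
Consequently
$$|q(\xi)|\le\frac{54}a(8/9)^{J/2}A\,\omega(\xi)\le\tfrac12A\,\omega(\xi).$$
On $[3w/4,w]$ we have $\omega\ge e^{w^2}$, so $|q|/\omega\le T$. On $[1/w,3/w]$ we have $|q|/\omega\le A_0$. Therefore $A\le\max(A_0,A/2)$, and so $A\le A_0$.

Since $(w\xi)^J\le J!\,e^{w\xi}$, we obtain
$$|q(\xi)|\le J!\,A_0\exp(4w\xi-3\xi^2/2),\qquad0\le\xi\le w,\tag{A.8}$$
where the range $\xi\le1/w$ is covered by the definition of $A_0$.

By (A.7) and (A.8), Lemma 4 applies to $g(z)=H(z,-z,0)$ with $N_0=2T$ and $N_1=2J!A_0$. It yields $A_0\le C(J!\,A_0T)^{1/2}$, and hence $A_0\le CJ!\,T$. Substitution in (A.8) completes the proof. ∎

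**Lemma 6.** *There is an absolute constant $c_0>0$ such that $H(\lambda)\ge-ae^{-w^2/16}$ whenever $\delta\le c_0\sqrt a/w$.*

*Proof.* Up to a permutation and a common shift, $\lambda=\delta v$, where $v=(v_1,-v_2,0)$, $v_1,v_2\ge0$ and $v_1+v_2=1$. For any vector $v$ of this form, put $g_v(z)=H(zv)$. Splitting into real and imaginary parts in (A.3), and using Lemma 5, we get for $|\xi|\le w$
$$|g_v(i\xi)|\le e^{\xi^2/2}\left\{\frac{8b}{3a^2}+|q(v_1\xi)|+|q(v_2\xi)|\right\}\le C(J!)^2Te^{5w|\xi|}.$$
By (A.7), Lemma 4 therefore applies to $g_v$ with $N_0=2T$ and $N_1=C(J!)^2T$. For $v=(1,0,0)$ it also applies with $N_0=4aT$. In both cases $N_1/N_0\le Ce^{3J^2}$, so $|g_v|\le CN_0$ on the disc $|z|\le1/(wJ^2)$.

Write $H=\sum_kH_k$ as a sum of homogeneous polynomials. Cauchy's estimate gives
$$|H_k(v)|\le CT(wJ^2)^k,\qquad |H_k(1,0,0)|\le CaT(wJ^2)^k.\tag{A.9}$$
Symmetric shift-invariant polynomials in three variables are generated by $p_2$ and $p_3$, where $p_k(\zeta)=\sum_i(\zeta_i-\bar\zeta)^k$. Hence
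$$H_0=b,\quad H_1=0,\quad H_2=\gamma_2p_2,\quad H_3=\gamma_3p_3,\quad H_4=\gamma_4p_2^2.$$
At $(1,0,0)$ we have $p_2=2/3$ and $p_3=2/9$. Thus (A.9) gives
$$|\gamma_k|\le CaT(wJ^2)^k,\qquad k=3,4.\tag{A.10}$$

For $\gamma_2$ we need a bound free of $J$. Let $P(x)=x^2-1$, the second derivative of $e_z(x)$ at $z=0$. Then
$$L(P)=\partial_1^2H(0)=\tfrac43\gamma_2,\qquad |Q(P)|=|\partial_1^2\partial_2^2H(0)|\le C|\gamma_4|.$$
The function $u=aw^{-2}P1_{[-w,w]}$ is bounded by $a$, and $\|P1_{\{|x|>w\}}\|_2\le Cr$ by the Cauchy–Schwarz inequality. Applying (A.4) to $u$ and using (A.10), we find
$$aw^{-2}|\gamma_2|\le C\{\tau+a^2w^{-4}|\gamma_4|\}\le C\tau(1+aJ^8)\le C\tau.\tag{A.11}$$

Because $J\le C\log(1/a)$, the quantity $J^{10}\sqrt a$ is bounded. In particular, $\delta wJ^2\le1/2$ if $c_0$ is small. Summing the Taylor series with (A.9)–(A.11) gives
$$|H(\lambda)-b|\le C\tau\left\{\frac{(\delta w)^2}a+\frac{(\delta wJ^2)^3}a+\frac{(\delta wJ^2)^5}{a^2}\right\}\le Cc_0^2\tau(1+J^{10}\sqrt a).$$
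For a small absolute $c_0$, the right side is at most $\tau$. Therefore $H(\lambda)\ge b-\tau=-ar$. ∎

*Completion of the proof.* Put $x=n\eta^2$, and choose $x_0\ge2$ with $\frac12(e^{200/x_0}-1)^{1/2}\le\gamma$.

If $x>x_0$, take $w^2=16\log x\ge9$. Then $\rho_n(\eta)^2\le2\eta/\log x=96a/w^2$. For $c_\gamma\le c_0/10$, Lemma 6 applies to every admissible $h$. So Lemma 1 applies with $d=a/x$. Since $nd^2\le1/x_0$, the power is at most $\alpha+\gamma$.

If $x\le x_0$, which includes $\eta=0$, take $R=1$ in (A.1). Here $R_\lambda(z)$ is the average of $\exp(\lambda_\pi\cdot z-|\lambda|^2/2)$ over the six permutations $\pi$. The average of $\lambda\cdot\lambda_\pi$ is zero, and $|\lambda|^2\le\delta^2$. For $\delta\le1$ it follows that
$$\chi^2=\frac16\sum_\pi e^{\lambda\cdot\lambda_\pi}-1\le\delta^4\le\frac{c_\gamma^4(1+\sqrt{x_0})^2}{n}.$$
A sufficiently small $c_\gamma$ ensures both $\delta\le1$ and the required bound in (A.1). ∎

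### A.4. Proof of Theorem 4

Let $s(x)=(\sin x/x)^{2m+2}$, and let $f(x)$ be proportional to $s(x-\pi/4)+s(x+\pi/4)$. This density is symmetric. It lies between two positive multiples of $(1+|x|)^{-2m-2}$, and its Fourier transform has compact support.

It follows that $\|e_y\|_\infty\le M(y):=C(1+|y|)^{2m+2}$. For any admissible $h$, Lemma 3 with $I=\mathbb R$ and $r=0$ gives
$$|H(z,z',0)|\le2ba^{-2}M(z)M(z').$$
Choose a Schwartz function $\varphi$ whose Fourier transform equals $1$ on the support of $\hat f$. Then $f=f*\varphi$, so $e_y=\int e_z\varphi(z-y)\,dz$ and
$$H(y,y',0)=\iint H(z,z',0)\varphi(z-y)\varphi(z'-y')\,dz\,dz'.$$
Differentiating under the integral bounds the gradient by $Cb/a^2$ on $[-1,1]^2$. Hence
$$H(\lambda)\ge b(1-C\delta/a^2)\ge0$$
when $\delta\le c\eta^2$ and $c$ is small. Lemma 1 with $d=0$ finishes the proof. ∎

### A.5. Proofs of Theorem 2 and Corollary 1

Write $\mathbb M=n^{-1}\sum_jY_j$, where $Y_j$ is the contribution of voxel $j$, and put
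$$\Gamma=\frac13\sum_{k<l}\cosh\{t(\lambda_k-\lambda_l)\}\ge1+t^2\delta^2/6.$$
For every real $s$, we have $e^{-s^2/2}Ee^{s\varepsilon_{j,k}}\in[1-\eta,1+\eta]$. Independence and Minkowski's inequality give
$$(1-\eta)^2\Gamma\le EY_j\le(1+\eta)^2\Gamma,\qquad (EY_j^2)^{1/2}\le\tfrac32\Gamma e^{t^2}.$$
By Chebyshev's inequality, $|\mathbb M-E\mathbb M|\le\Gamma\kappa_1$ with probability at least $1-\alpha$. Under $H_0$ we have $\Gamma=1$, which proves the level.

Since $e^{t^2}\le(3n)^{1/4}$, we have $\kappa_1\le1/8$ for $n\ge n_\alpha$. On the same event,
$$\mathbb M\ge\Gamma\{(1-\eta)^2-\kappa_1\}\ge(1-\eta)^2-\kappa_1+t^2\delta^2/48.$$
So the test rejects if $t^2\delta^2>48(4\eta+2\kappa_1)$. As $\kappa_1\le3\alpha^{-1/2}(\eta+n^{-1/2})$, this holds when $\delta\ge C_\alpha\rho_n(\eta)$. Theorem 2 follows.

For the corollary, Theorem 1 with $\gamma=(1-2\alpha)/2$ requires $\rho_n(\eta)^2<D:=\delta^2/c_\gamma^2$. Since $\log(e+x)\le1+\sqrt x$, this implies $n>D^{-2}$. If $y=\eta/D>0$, it also implies $n>D^{-2}(e^y-e)/y^2$. Together these give $n\ge cD^{-2}e^{y/2}$.

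Conversely, put $D=\delta^2/C_\alpha^2$ and suppose that $n\ge4D^{-2}e^{2\eta/D}$. Then $n^{-1/2}\le D/2$. Also, either $\eta\le D/2$ or $n\eta^2\ge e^{2\eta/D}$, so $\eta/\log(e+n\eta^2)\le D/2$. Thus $\rho_n(\eta)^2\le D$, and Theorem 2 applies. Since $\delta\le1$, the condition $n\ge n_\alpha$ is absorbed in the constant. ∎

### A.6. Proof of Theorem 3

The three absolute differences in a voxel are its lower gap, its upper gap and its range. For each of these, let $D_i$ be the uniform distance between the empirical distribution function over the voxels and its expectation.

Symmetrization bounds $ED_i$ by $2/n$ times the expected maximum absolute value of a simple random walk of length $n$. Doob's $L^2$ inequality then gives $ED_i\le4/\sqrt n$. Neither step requires identical distributions. Integration by parts gives
$$\Delta:=\sup_{t>0}|\mathbb S(t)-E\mathbb S(t)|\le V(D_1+D_2+D_3)/3,$$
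so $E\Delta\le4V/\sqrt n$.

Changing one voxel changes $\Delta$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives $P(\Delta>E\Delta+s)\le e^{-ns^2/2}$. Hence $P(\Delta>\kappa_2)\le\alpha$, under either hypothesis.

The difference of two errors in voxel $j$ has characteristic function $|\psi_j|^2$. Thus
$$E\mathbb S(t)=\frac1{3n}\sum_{j=1}^nE\Big[|\psi_j(t\Xi)|^2\sum_{k<l}\cos\{t\Xi(\lambda_k-\lambda_l)\}\Big].$$
Under $H_0$ this is nonnegative for all $t$, which proves the level.

Under $H_1$, take $t=1/\delta$. The two gaps of $\lambda$ sum to $\delta$, and $|\Xi-\pi|\le1/4$. So the inner sum is at most
$$\cos\Xi+2|\cos(\Xi/2)|\le-\cos(1/4)+1/4<-3/5.$$
Condition (5.1) now gives $E\mathbb S(1/\delta)<-2\kappa_2$, and the test rejects whenever $\Delta\le\kappa_2$.

For normal errors with variances at most $\sigma^2$, the left side of (5.1) is at least $e^{-12\sigma^2/\delta^2}$. If $\delta\ge5\sigma/\sqrt{\log n}$, this is at least $n^{-12/25}$, which exceeds $10\kappa_2$ for large $n$. ∎

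## References

Chen, J., Li, P., Qin, J. and Yu, T. (2019). Test for homogeneity with unordered paired observations. arXiv:1905.01402.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hinkley, D. V. (1973). Two-sample tests with unordered pairs. *J. Roy. Statist. Soc. Ser. B* **35**, 337–346.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge Univ. Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

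Yu, T., Zhang, C., Alexander, A. L. and Davidson, R. J. (2013). Local tests for identifying anisotropic diffusion areas in human brain with DTI. *Ann. Appl. Stat.* **7**, 201–225.

Zheng, Y. and Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

Zhu, H., Zhang, H., Ibrahim, J. G. and Peterson, B. S. (2007). Statistical analysis of diffusion tensors in diffusion-weighted magnetic resonance imaging data. *J. Amer. Statist. Assoc.* **102**, 1085–1102.
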